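# Least Favorable Distributions and Optimal Criteria to Exclude the Surrogate Paradox for Continuous and Survival Endpoints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A treatment can improve a surrogate that benefits every patient and still do harm. Yin, Liu, Geng and Luo gave optimal criteria to exclude the surrogate paradox for binary endpoints, and left continuous and survival outcomes open. We answer their question for any real-valued monotone surrogate whose interventional outcome distributions $F_s$ are known. If the surrogate has distribution $G$ under treatment, the treated outcome is stochastically no worse than $M(y)=\inf_s\{F_s(y)+G(s-)\}$. Bounds of this type are usually attainable only at one $y$ at a time. We prove that a single mechanism attains the whole of $M$, for every $G$, if and only if the increments of $F_s(y)$ in each argument are unimodal in the other. Normal linear models, Cox models and natural exponential families all qualify. This gives closed-form optimal criteria for means, restricted mean survival times and all other monotone scores. In the normal model with standardized slope at most one, the treatment must shift the surrogate by at least $\sqrt{8/\pi}\approx1.6$ standard deviations. Infinitely many unconfounded earlier trials satisfying Prentice's criterion do not lower this threshold.

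**Key Words:** Makarov bound; Monotone response; Optimality; Surrogate paradox; Survival outcome.

## 1 Introduction

Drugs are often judged by their effect on a measurement such as blood pressure, because their effect on survival takes years to observe. This practice has sometimes led to the adoption of harmful treatments [7]. Chen et al. [3] showed that the statistical [19], principal [8] and strong [12] surrogate criteria all permit such an error, which they named the surrogate paradox.

Sufficient conditions to avoid the paradox were given in [3, 10, 21, 22]. They restrict either how the new treatment acts within levels of an unmeasured confounder, or the outcome regression in the new treatment arm. Neither can be checked in a trial that records only the surrogate. Meta-analytic methods [2, 5, 9] obtain thresholds or probabilities from a model for the variation between trials.

Yin et al. [23] asked what the available data alone can exclude. They called a criterion *optimal* if it rules out the paradox whenever these data do. They found optimal criteria for a binary surrogate and a binary outcome by linear programming over response types, and posed the cases of continuous and survival outcomes as open problems.

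We study these cases with a surrogate that may itself be continuous. Some restriction on individual responses is then necessary (Section 6.1). We assume monotone response [15]: a better surrogate value never worsens a patient's outcome. We make no assumption about which patients respond to the new treatment.

For one fixed outcome level, the resulting bound is of a classical kind. It is the bound of Makarov [13] and Rüschendorf [20] for a sum with given marginals. For a two-valued surrogate it belongs to Manski's mixing problem [14]. However, a mean or a restricted mean survival time involves all outcome levels together, and in general no joint distribution attains Makarov's bound at all levels [6, 24]. Extremal monotone couplings of two distributions are studied by Nutz and Wang [17] and Côté and Wang [4]. Our problem has a continuum of marginal distributions, together with a constraint on the random index at which they are read.

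Our main result characterizes exactly when the whole bound is attained (Theorem 1). The condition concerns only the effect of the surrogate on the outcome, and the common regression models satisfy it. Optimal criteria (Theorem 2) and exact thresholds for the effect on the surrogate (Theorem 3) follow.

Section 2 gives a motivating example, Section 3 the assumptions, and Section 4 the definition of the paradox. Section 5 contains the main results and Section 6 their extensions. Sampling error is treated in Section 7 and limitations in Section 8. Proofs are in the Appendix.

## 2 Motivating Example

In the ACCORD trial [1], mean systolic blood pressure at one year was 119.3 mm Hg under intensive therapy and 133.5 mm Hg under standard therapy. To apply their criteria, Yin et al. [23] dichotomized blood pressure at 140 mm Hg and survival at ten years.

Both means lie below that cut point, so much of the contrast between the therapies is lost. Moreover, even if blood pressure mediates the whole treatment effect, its dichotomized version generally does not. One would prefer to use the full distribution of blood pressure under the new therapy, and to ask for the worst survival curve compatible with it.

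## 3 Notation and Assumptions

Let $T\in\{0,1\}$ be the treatment, $S$ a surrogate with values in a Borel set $\mathcal S\subseteq\mathbb R$, and $Y$ a real outcome. Larger values are better. The potential outcomes are $S_t$, $Y_{ts}$ and $Y_{T=t}=Y_{t,S_t}$. They may all depend on an arbitrary unmeasured $U$.

**Assumption 1 (Randomization).** $T$ is independent of $U$ and the potential outcomes.

**Assumption 2 (Monotone surrogate).** For every individual and each $t$, the map $s\mapsto Y_{ts}$ is nondecreasing.

**Assumption 3 (Strong surrogate).** $Y_{ts}$ does not depend on $t$.

Assumption 3 is used only where stated. If $Y$ is stochastically increasing in $s$ given $U$, as in [10], the quantile representation of $Y$ satisfies Assumption 2.

The available data are
$$P(S,Y\mid T=0),\qquad G(s)=P(S\le s\mid T=1),\qquad F_s(y)=P(Y_{1s}\le y).$$
The family $F=(F_s)$ comes from external knowledge. It replaces the average effect of $S$ on $Y$ used in [23]. Under Assumption 2, $F$ is *ordered*, meaning that $F_r\ge F_s$ for $r<s$.

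Write $H(y)=P(Y\le y\mid T=0)$. For a nondecreasing score $u$, put
$$\mathrm{ACE}_u=E\,u(Y_{T=1})-E\,u(Y_{T=0}).$$
The scores $y$, $\min(y,y_0)$ and $1\{y>y_0\}$ give the effects on the mean, on restricted mean survival and on survival past $y_0$.

## 4 Surrogate Paradox

Suppose the data show that the treatment improves the surrogate and that the surrogate improves the outcome. We distinguish two forms of the paradox:

- **(a)** $\mathrm{ACE}_u<0$ for the chosen score $u$.
- **(b)** $P(Y_{T=1}\le y)\ge H(y)$ for all $y$, with strict inequality for some $y$.

In form (b) the treatment is worse across the whole outcome distribution.

**Definition 1** (Yin et al. [23]). A criterion is *optimal* if it implies that the paradox is absent and if, whenever it fails, some mechanism satisfying the assumptions reproduces the data and exhibits the paradox.

Without confounding, $Y_{T=1}$ has distribution function $\int F_s(y)\,dG(s)$. With confounding, the treatment may leave the worst surrogate values to the patients who are most sensitive to them. The next section determines how much harm this can do.

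## 5 Excluding the Surrogate Paradox

### 5.1 Deriving the least favorable distribution

A *model for $(F,G)$* consists of a random nondecreasing function $(Y_s)_{s\in\mathcal S}$ and a random index $S$, with $Y_s\sim F_s$ for all $s$, $S\sim G$, and $Y_S$ measurable. Their dependence is unrestricted. A model is *least favorable* if its $Y_S$ is stochastically smallest among all models. Define the min-plus composition
$$M(y)=(F\odot G)(y)=\inf_{s\in\mathcal S}\{F_s(y)+G(s-)\}.\tag{1}$$

Call a function $f$ on an ordered set *unimodal* if $f(x_2)\ge\min\{f(x_1),f(x_3)\}$ whenever $x_1<x_2<x_3$.

**Definition 2.** An ordered family $F$ is *doubly unimodal* if

- **(D1)** $y\mapsto F_r(y)-F_s(y)$ is unimodal for all $r<s$;
- **(D2)** $s\mapsto F_s(y')-F_s(y)$ is unimodal for all $y<y'$.

**Theorem 1.** Let $F$ be ordered.

(i) For every $G$, $M$ is a distribution function, and every model satisfies $P(Y_S\le y)\le M(y)$. For each fixed $y$, some model gives equality.

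(ii) If $F$ is doubly unimodal, then for every $G$ there is a model with $Y_S\sim M$.

(iii) If $F$ is not doubly unimodal, there are a $G$ supported on at most two points, levels $y<y'$ and $\varepsilon>0$ such that every model satisfies
$$P(Y_S\le y)+P(Y_S\le y')\le M(y)+M(y')-\varepsilon .$$

Hence a least favorable model exists for every $G$ if and only if $F$ is doubly unimodal.

The theorem requires no smoothness of $F$ and no condition on $G$. Applying it to $(-S,-Y)$ gives the most favorable distribution.

To see why (ii) is unexpected, take $F_s=N(s,1)$ and $G=N(0,1)$. Then $M$ is Makarov's bound for a sum of two standard normal variables. Every such sum has mean zero, whereas $M$ has mean $-\sqrt{8/\pi}$. So no additive mechanism $Y_s=s+e$ attains $M$, however $e$ and $S$ are confounded. A monotone mechanism with the same interventional distributions does.

The following families are doubly unimodal (Appendix A.4):

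- All ordered families with a binary outcome.
- All transformation models $F_s(y)=\Psi\{h(y)-\theta(s)\}$, where $h$ and $\theta$ are nondecreasing and $\Psi$ has a unimodal density. These include the normal linear, Cox, proportional odds and ordinal probit models, and accelerated failure time models with unimodal errors.
- All one-parameter natural exponential families whose natural parameter is nondecreasing in $s$.

### 5.2 Criteria and their optimality

For a score $u$ that is integrable under $M$ and $H$, let
$$L_u=\int u\,dM-\int u\,dH .$$

The data may also contain the joint distribution of $(S,Y)$ in further arms, from earlier trials of other treatments in the same population. Call an arm *concordant* if its conditional distribution of $Y$ given $S=s$ is $F_s$. Concordant arms show no confounding, and together they satisfy Prentice's criterion.

**Theorem 2.** Under Assumptions 1 and 2, $\mathrm{ACE}_u\ge L_u$. Paradox (a) is excluded if
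$$\int u\,dM\ \ge\ \int u\,dH,\tag{2}$$
and paradox (b) is excluded if
$$M(y)<H(y)\text{ for some }y,\quad\text{or}\quad M=H.\tag{3}$$

Suppose that $F$ is doubly unimodal. In each of the following settings, one mechanism reproduces the data and attains $L_u$ for all $u$, and criteria (2) and (3) are optimal.

(A) Assumption 3 is not imposed, and $P(S,Y\mid T=0)$ is arbitrary.

(B) Assumption 3 is imposed, and the control arm is concordant. The data may include countably many further concordant arms.

Setting (B) describes a surrogate with a perfect record. It mediates every treatment effect, harms no patient, has a fully known causal effect, and has predicted every earlier trial exactly. Condition (2) is still needed to exclude the paradox.

For binary endpoints, (1) gives
$$P(Y_{T=1}=1)\ge P(Y_{11}=1)-P(S=0\mid T=1).$$
Replacing $P(Y_{11}=1)$ by the smaller quantity $P(Y_{11}=1)-P(Y_{10}=1)$ recovers the criterion of [23] for non-strong surrogates.

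### 5.3 Some illustrative examples

**Example 1 (survival).** Suppose that setting the surrogate to $s$ gives cumulative hazard $\Lambda(y)e^{-\gamma s}$, with $\gamma>0$. The worst survival curve under treatment is
$$1-M(y)=\sup_s\big[\exp\{-\Lambda(y)e^{-\gamma s}\}-P(S<s\mid T=1)\big].$$
In settings (A) and (B), one mechanism produces this entire curve. So the data rule out a loss in restricted mean survival up to $y_0$ exactly when $\int_0^{y_0}M(y)\,dy\le\int_0^{y_0}H(y)\,dy$.

**Example 2 (normal endpoints).** Let $F_s=N(\gamma s,\sigma^2)$ with $\gamma>0$, let $S\mid T=t\sim N(t\delta\tau,\tau^2)$, and let $E(Y\mid T=0)=0$. Thus $\delta$ is the effect on the surrogate in standard deviations. Put $\rho=\gamma\tau/\sigma$ and $z=\Phi^{-1}$.

**Theorem 3.** In Example 2, under (A) or (B), the sharp lower bound for the effect on the mean is $\gamma\tau\{\delta-\delta^*(\rho)\}$, where
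$$\delta^*(\rho)=\int_0^1\inf_{0<v<p}\Big\{\frac{z(p)-z(v)}{\rho}+z(p)-z(p-v)\Big\}\,dp.\tag{4}$$
Hence $\delta\ge\delta^*(\rho)$ is an optimal criterion. The threshold is positive, finite and nonincreasing in $\rho$, and
$$\delta^*(1)=\sqrt{8/\pi},\qquad \rho\,\delta^*(\rho)=\delta^*(1/\rho),\qquad \delta^*(\rho)\sim\sqrt{2\log(1/\rho)}\quad(\rho\to0).$$
If $\rho=1$, the control arm is concordant and $0<\delta\le\sqrt{2\log2}$, then even paradox (b) cannot be excluded.

For instance, take $\gamma=\sigma=\tau=\delta=1$ in setting (B). The surrogate explains half of the outcome variance, and the usual prediction of the treatment effect is $+1$. The true effect can be $-0.596$, with every quantile of the outcome lowered. On the other hand, the threshold grows very slowly as $\rho\to0$, so even a weak surrogate can certify a large enough shift.

**Example 3 (the role of concordance).** Let $S$ be a binary strong surrogate, with $F_0$ uniform on $\{1,2\}$ and $F_1$ uniform on $\{2,3\}$. Suppose that treatment raises $P(S=1)$ from $0.5$ to $0.6$. Then $M$ has mean $1.7$. A concordant control arm has mean $2$, so the effect can be $-0.3$.

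Now suppose instead that $(S,Y)$ equals $(0,1)$ or $(1,3)$ in the control arm, each with probability $1/2$. This forces $Y_{s=1}=Y_{s=0}+1$, and the effect is $0.1$. So concordance cannot simply be dropped from (B). Section 6.3 returns to this point.

## 6 Extensions

### 6.1 Surrogates that harm some patients

Replace Assumption 2 by the requirement that $Y_{ts}+\kappa s$ be nondecreasing in $s$. A positive $\kappa$ allows individual harm at rate up to $\kappa$. A negative $\kappa$ guarantees a minimum benefit.

In Example 2, let $\kappa>-\gamma$ and apply Theorem 3 to the outcome $Y+\kappa S$. Subtracting $\kappa\delta\tau$ from the bound gives the optimal criterion
$$\delta\ \ge\ \frac{\gamma+\kappa}{\gamma}\,\delta^*\Big(\frac{(\gamma+\kappa)\tau}{\sigma}\Big).$$
As $\kappa\downarrow-\gamma$, the case of homogeneous effects, the right side tends to zero. As $\kappa\to\infty$, it grows like $\rho^{-1}\sqrt{2\log\kappa}$. Thus, with no restriction on individual responses, no finite shift of a normal surrogate excludes the paradox.

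### 6.2 Chains of surrogates

Consider a chain $T\to S^{1}\to\cdots\to S^{n}\to Y$, such as drug, cholesterol, plaque burden and survival. The variables take values in closed subsets of $\mathbb R$. Each variable after $S^1$ is a random nondecreasing function of its predecessor, and all links may be confounded with one another. Let $G$ be the distribution of $S^1$ under treatment, and let $F^{i}$ be the interventional family of the link leaving $S^i$.

**Theorem 4.** If every $F^i$ is doubly unimodal, the least favorable distribution of $Y_{T=1}$ given $(G,F^1,\dots,F^n)$ is
$$F^{n}\odot\big(\cdots\odot(F^{1}\odot G)\big).$$

Without confounding, the links compose by the Chapman–Kolmogorov formula. In the worst case they compose by its min-plus analogue.

### 6.3 Confounded earlier studies

Example 3 shows that confounding in earlier arms can be informative about a strong surrogate. The first part of the next result limits this information. The second part extracts all of it when the endpoints are ordinal.

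**Theorem 5.** Let Assumptions 1–3 hold, with the response curve determined by $U$.

(i) Let $F$ be doubly unimodal and $0<\lambda\le1$. Suppose the true mechanism satisfies
$$P(S_t\in\cdot\mid U)\ge\lambda P(S_t\in\cdot)$$
in the control arm and in each of countably many earlier arms. Then some mechanism satisfying Assumptions 1–3 reproduces all the data and has
$$Y_{T=1}\sim\lambda M+(1-\lambda)\int F_s\,dG(s).$$
In Example 2, the paradox therefore cannot be excluded when $\delta<\lambda\delta^*(\rho)$.

(ii) Let $S$ and $Y$ take $k$ and $m$ values. For any ordered $F$ and any compatible control distribution, the sharp bounds on $\mathrm{ACE}_u$ given the data of Section 3 are the values of linear programs with $9km$ variables and $O(km)$ constraints. Nonnegativity of the lower bound is an optimal criterion.

By comparison, a program over response types has $k^2\binom{k+m-1}{k}$ variables.

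## 7 Statistical Analysis

The composition (1) is stable under errors in $G$. If $G\le\widehat G+e$, then $F\odot G\le F\odot\widehat G+e$. For a score with $0\le u\le1$, it follows that
$$\int u\,dM\ge\int u\,d(F\odot\widehat G)-e.$$

Treat $F$ as known. Compute $\widehat L_u$ from $n_1$ independent treated surrogate values and $n_0$ independent, fully observed control values of $u(Y)$. The one-sided Dvoretzky–Kiefer–Wolfowitz inequality [16] states that
$$P\{\sup_s(G-\widehat G)(s)>e\}\le \exp(-2n_1e^2)$$
whenever the right side is at most $1/2$. Combining it with Hoeffding's inequality for the control mean gives, with probability at least $1-\alpha$,
$$\mathrm{ACE}_u\ \ge\ \widehat L_u-\sqrt{\frac{\log(2/\alpha)}{2n_1}}-\sqrt{\frac{\log(2/\alpha)}{2n_0}} .$$
This holds at every sample size, whether or not the infimum in (1) has a unique minimizer.

We have not reanalyzed patient-level data, but Theorem 3 indicates the scale involved. For a normal outcome with $\rho\le1$, the ACCORD contrast of 14.2 mm Hg can pass the criterion only if the within-arm standard deviation of blood pressure is below 8.9 mm Hg.

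## 8 Discussion

For a monotone surrogate, double unimodality is exactly the condition under which a worst outcome distribution always exists. In settings (A) and (B), excluding the paradox then reduces to comparing that distribution with the control distribution. Formula (1) also shows why a mean effect on the surrogate is an inadequate summary. The guarantee is limited by the fraction of treated patients who are left with poor surrogate values.

Our criteria use more input than those of [23], namely a shape restriction and the full family $F$. The least favorable response curves may jump, so a known upper bound on individual slopes could lower the thresholds. For a strong surrogate with a non-concordant control arm, (2) remains valid but need not be optimal, and we have an exact solution only for ordinal endpoints. Vectors of surrogates acting in parallel remain open.

## Appendix: Proofs

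### A.1 Proof of Theorem 1(i)

For each $s$, monotonicity gives $\{Y_S\le y\}\subseteq\{Y_s\le y\}\cup\{S<s\}$. This proves the bound.

Since $G$ is carried by $\mathcal S$, we have $\inf_sG(s-)=0$. Hence $M\le1$ and $M(-\infty)=0$. The function $M$ is nondecreasing. It is right-continuous because the infima over $s$ and over $y'>y$ commute.

Fix $y$ and put $p=M(y)$. Let $V$ be uniform on $(0,1)$. Set $W=p-V$ if $V<p$ and $W=V$ otherwise, so that $W$ is uniform. Then $S=G^{-1}(V)$ and $Y_s=F_s^{-1}(W)$ form a model. On $\{V<p\}$,
$$F_S(y)\ge p-G(S-)\ge p-V=W,$$
so $Y_S\le y$. Thus the bound is attained at $y$. The existence of a model also gives $M(\infty)=1$. ∎

### A.2 Proof of Theorem 1(ii)

We first treat finitely many levels and then pass to the limit.

**Lemma 1.** Let $\mathcal I$ be a finite set, and let $w_1,\dots,w_k$ be probability mass functions on $\mathcal I^2\times\{1,\dots,m\}$. There exist random labels $I_1,\dots,I_{k+1}$ and variables $Y_1\le\dots\le Y_k$ with $(I_j,I_{j+1},Y_j)\sim w_j$ if and only if, for all $j<k$, $i$ and $y$,
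$$\sum_{x\le y}\sum_{i'}w_j(i',i,x)\ \ge\ \sum_{x\le y}\sum_{i'}w_{j+1}(i,i',x),\quad\text{with equality at }y=m.\tag{5}$$

*Proof.* The two sides must equal $P(I_{j+1}=i,Y_j\le y)$ and $P(I_{j+1}=i,Y_{j+1}\le y)$. This gives necessity.

Conversely, (5) says that for each $i$ the two measures have equal mass and are stochastically ordered. Draw $(I_1,I_2,Y_1)$ from $w_1$. Given $(I_{j+1},Y_j)$, draw $Y_{j+1}\ge Y_j$ using the quantile coupling of these measures. Then draw $I_{j+2}$ from its conditional distribution under $w_{j+1}$ given $(I_{j+1},Y_{j+1})$. ∎

**Lemma 2.** Let $F_1\ge\dots\ge F_k$ be distribution functions on $\{1,\dots,m\}$, with $F_j(0)=0$, that satisfy (D1) and (D2) on $\{0,\dots,m\}$. Let $0=g_1\le\dots\le g_k\le1$ and $M=\min_j(F_j+g_j)$. Then there are $Y_1\le\dots\le Y_k$ with $Y_j\sim F_j$, a variable $Y^*\sim M$, and a uniform variable $V$, such that
$$V>g_j\ \Longrightarrow\ Y_j\le Y^*\qquad(j=1,\dots,k).$$

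*Proof.* **Step 1: make every constraint active.** We use the $c$-transform familiar from optimal transport [18]. Put
$$c_j=\max_{0\le y\le m}\{M(y)-F_j(y)\},$$
and let $y_j$ be a maximizer. The $c_j$ are nondecreasing, and $0\le c_j\le g_j$. Since $M\le F_j+c_j\le F_j+g_j$, we have $M=\min_j(F_j+c_j)$.

Set $F_{k+1}\equiv0$ and $c_{k+1}=1$. For $j\le k+1$ define
$$K_j=\min_{r\le j}(F_r+c_r),\qquad R_j=K_j-F_j.$$
Each $K_j$ is a distribution function. Also $R_1=0$ and $K_k=K_{k+1}=R_{k+1}=M$.

For $j\le k$, the function $R_j=\min_{r\le j}(F_r-F_j+c_r)$ is unimodal. Indeed, each term is unimodal by (D1), and a minimum of unimodal functions is unimodal. It vanishes at $0$ and $m$, and $R_j\le c_j$. Since $K_j\ge M$, we have $R_j(y_j)=c_j$.

With $d_j=F_j-F_{j+1}\ge0$, the definitions give
$$R_{j+1}=\min(R_j+d_j,\ c_{j+1})\ \ge R_j\qquad(j\le k).\tag{6}$$

Write $\nabla f(y)=f(y)-f(y-1)$ and $p_j=\max(\nabla R_j,0)$. The function $R_j$ rises from $0$ to its maximum $c_j$ and does not rise afterwards. Therefore
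$$\sum_{y=1}^m p_j(y)=c_j\qquad(j\le k+1).\tag{7}$$

**Step 2: the key inequalities.** We show that
$$p_j\le p_{j+1}\le\nabla K_j\qquad(j\le k).\tag{8}$$

Since $K_{j+1}=\min(K_j,F_{j+1}+c_{j+1})$,
$$\nabla K_{j+1}\le\max(\nabla K_j,\nabla F_{j+1})\le\nabla K_j+\nabla F_{j+1}.$$
Hence $\nabla R_{j+1}\le\nabla K_j$. As $\nabla K_j\ge0$, the second inequality in (8) follows.

For $j=k$, the first inequality is $p_k\le\nabla K_k=p_{k+1}$, which is immediate. Let $j<k$ and suppose that $\nabla R_j(y)>0$. By unimodality, $y\le y_j$. Choose $r\le j$ with
$$R_j(y-1)=F_r(y-1)-F_j(y-1)+c_r .$$
Since $R_j(y-1)<c_j$, we have $r<j$. For $x\in\{y,y_j\}$,
$$F_r(x)-F_j(x)+c_r\ge R_j(x)>R_j(y-1).$$
Thus $F_r$ gives strictly more mass than $F_j$ to the interval $(y-1,x]$. By (D2) at $r<j<j+1$, the distribution $F_{j+1}$ gives it no more mass than $F_j$ does. In other words,
$$d_j(y)\ge d_j(y-1),\qquad d_j(y_j)\ge d_j(y-1).$$
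It follows that
$$c_{j+1}\ge M(y_j)-F_{j+1}(y_j)=c_j+d_j(y_j)\ge R_j(y)+d_j(y-1).$$

So both terms of the minimum in (6), evaluated at $y$, are at least $R_j(y)+d_j(y-1)$. At $y-1$, (6) gives $R_{j+1}(y-1)\le R_j(y-1)+d_j(y-1)$. Subtracting yields $\nabla R_{j+1}(y)\ge\nabla R_j(y)$, which proves (8).

**Step 3: the mechanism.** Take $\mathcal I=\{0,1\}$ and define
$$\begin{aligned}
w_j(0,0,\cdot)&=\nabla K_j-p_{j+1}, & w_j(0,1,\cdot)&=p_{j+1}-p_j,\\
w_j(1,1,\cdot)&=p_j-\nabla R_j, & w_j(1,0,\cdot)&=0.
\end{aligned}$$
These are nonnegative by (8) and the definition of $p_j$. They sum to $\nabla F_j$.

For $j<k$, the left side of (5) minus the right side equals $K_j-K_{j+1}$ when $i=0$, and $R_{j+1}-R_j$ when $i=1$. Both are nonnegative and vanish at $m$. Lemma 1 therefore gives labels and variables $Y_1\le\dots\le Y_k$ with $Y_j\sim F_j$.

The labels never decrease. Since $R_1=0$ and $p_{k+1}=\nabla K_k$, we have $I_1=0$ and $I_{k+1}=1$. Let $N$ be the unique $j$ with $(I_j,I_{j+1})=(0,1)$. Then
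$$P(N=j,\ Y_j=y)=p_{j+1}(y)-p_j(y).$$
Summing over $j$ shows that $Y^*=Y_N$ has mass function $p_{k+1}=\nabla M$. Summing over $y$ and using (7) gives $P(N=j)=c_{j+1}-c_j$.

Draw $V$ uniformly on $(c_N,c_{N+1})$. Then $V$ is uniform on $(0,1)$. If $V>g_j$, then $V>c_j$, so $N\ge j$ and $Y_j\le Y^*$. ∎

**Passage to the limit.** Let $\mu(s)=\int\arctan y\,dF_s(y)$, which is nondecreasing. Choose a countable dense subset $\mathcal D$ of $\mathcal S$ that contains all discontinuity points of $\mu$, and all points of $\mathcal S$ that are isolated from $\mathcal S$ on at least one side. Both of these sets are countable.

Take nonempty finite sets $\mathcal D_n\uparrow\mathcal D$, and write $\mathcal D_n=\{a_1<\dots<a_k\}$. Round outcomes up to the grid $2^{-n}\mathbb Z\cap[-n,n]$, sending values above $n$ to $+\infty$. The rounded distributions still satisfy (D1) and (D2).

Apply Lemma 2 with $g_1=0$ and $g_j=G(a_j-)$ for $j\ge2$. This gives variables $V^n$, $(Y^n_a)_{a\in\mathcal D_n}$ and $Y^{*n}$. At grid points $y$,
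$$P(Y^{*n}\le y)\ge M(y)-G(a_1-),$$
and $G(a_1-)\to0$ as $n\to\infty$.

Put $Y^n_a=0$ for $a\in\mathcal D\setminus\mathcal D_n$. The joint laws live on the compact metrizable space $[0,1]\times[-\infty,\infty]^{\mathcal D\cup\{*\}}$, so a subsequence converges weakly. In the limit, $V$ is uniform and $Y_a\sim F_a$. The portmanteau theorem for closed sets gives three further properties:

- Almost surely, $Y_a\le Y_{a'}$ for all $a<a'$ in $\mathcal D$.
- Almost surely, for every $a\in\mathcal D$, either $V\le G(a-)$ or $Y_a\le Y^*$.
- $P(Y^*\le y)\ge M(y)$ for every dyadic $y$.

Define $S=G^{-1}(V)$ and $Y_s=\sup\{Y_a:a\in\mathcal D,\ a\le s\}$. This extends $(Y_a)$ to a nondecreasing function on $\mathcal S$.

A point $s\in\mathcal S\setminus\mathcal D$ is approached by $\mathcal D$ from both sides, so $Y_s$ is finite. Moreover $P(Y_s\le y)\ge F_s(y)$ for all $y$, and $E\arctan Y_s=\mu(s-)=\mu(s)$. Since $\arctan$ is strictly increasing, $Y_s\sim F_s$. The variable $Y_S$ is measurable as a countable supremum, so we have a model.

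If $a\le S$, then $V\ge G(a-)$, and equality has probability zero. Hence $Y_S\le Y^*$ almost surely. Therefore $P(Y_S\le y)\ge M(y)$ for dyadic $y$. Part (i) and right-continuity give $Y_S\sim M$. ∎

### A.3 Proof of Theorem 1(iii)

For $r<s$, write $d=F_r-F_s$ and $C_x=\{Y_r\le x<Y_s\}$, so that $P(C_x)=d(x)$. If $G$ puts mass $q$ at $r$ and $1-q$ at $s$, then
$$M(x)=F_s(x)+\min\{d(x),q\},\qquad P(Y_S\le x)=F_s(x)+P(S=r,\ C_x).\tag{9}$$

*Suppose (D1) fails.* There are $r<s$ and $y<x<y'$ with $d(x)<q:=\min\{d(y),d(y')\}$. Since $C_y\cap C_{y'}\subseteq C_x$,
$$P(S=r,C_y)+P(S=r,C_{y'})\le q+d(x).$$
By (9), the claim holds with $\varepsilon=q-d(x)$.

*Suppose (D2) fails.* There are $r<a<s$ and an interval $J=(y,y']$ with
$$\varepsilon:=\min\{F_r(J),F_s(J)\}-F_a(J)>0.$$
Take $q=\max\{d(y),d(y')\}$. By (9), $M(x)-P(Y_S\le x)=P(S=s,C_x)$ for $x\in\{y,y'\}$.

The events $A=\{Y_r\le y'<Y_a\}\subseteq C_{y'}$ and $B=\{Y_a\le y<Y_s\}\subseteq C_y$ are disjoint. With $b=F_r(y')-F_s(y)$,
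$$P(A)+P(B)=b-F_a(J),\qquad d(y)=b-F_r(J),\qquad d(y')=b-F_s(J).$$
Thus $P(A\cup B)=q+\varepsilon$, and
$$P(S=s,C_y)+P(S=s,C_{y'})\ge P(A\cup B)-P(S=r)=\varepsilon .$$

Finally, by (i), a model is least favorable exactly when $Y_S\sim M$. This gives the last assertion of the theorem. ∎

### A.4 Doubly unimodal families

For a binary outcome, the functions in (D1) are nonnegative multiples of the indicator of an interval, and those in (D2) are monotone.

Let $\Psi$ have a unimodal density $\psi$ with mode $x_0$, and let $b>0$. The function $\psi(x+b)-\psi(x)$ is nonnegative for $x<x_0-b$, nonincreasing on $(x_0-b,x_0)$, and nonpositive for $x>x_0$. Hence $\Psi(x+b)-\Psi(x)$ is unimodal. In a transformation model, each nonzero function in (D1) and (D2) is such a function composed with a monotone map, and so is unimodal. Infinite values of $h$ follow by taking limits.

In a natural exponential family, the difference of the densities at $r<s$ changes sign at most once, from $+$ to $-$. This gives (D1). For (D2), we use the variation diminishing property of the kernel $e^{\theta y}$ [11]. Integration against this kernel does not increase the number of sign changes, and it preserves their order if their number is unchanged. Applied to $1_J-c$ for an interval $J$, it shows that $F_s(J)-c$ cannot have the sign pattern $+,-,+$. ∎

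### A.5 Proof of Theorem 2

The pair $((Y_{1s})_s,S_1)$ is a model for $(F,G)$, so $P(Y_{T=1}\le y)\le M(y)$. This proves the bound and the sufficiency of (2) and (3).

For attainment, take $((Y_{1s})_s,S_1)$ from Theorem 1(ii).

- In (A), draw $((Y_{0s})_s,S_0)$ independently from its true distribution.
- In (B), use the same response curve in every arm. Draw the surrogate of each other arm from its observed distribution, independently of the curve. By concordance, this reproduces the joint distribution in that arm.

Draw $T$ independently of everything else. The data are reproduced and $Y_{T=1}\sim M$. This mechanism exhibits paradox (a) when (2) fails, and paradox (b) when (3) fails. ∎

### A.6 Proof of Theorem 3

Rescale so that $\sigma=\tau=1$ and $\gamma=\rho$. Then $M(y)=M_0(y-\rho\delta)$, where
$$M_0(y)=\inf_s\{\Phi(y-\rho s)+\Phi(s)\}.$$
We have $M_0(y)<p$ if and only if $y<Q(p):=\sup_{0<v<p}\{z(v)+\rho z(p-v)\}$. So $Q$ is the quantile function of $M_0$. Since $\int_0^1z(p)\,dp=0$, the mean of $M_0$ is $-\rho\delta^*(\rho)$. The bound then follows from Theorem 2.

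Both differences in (4) are positive. Hence $\delta^*$ is nonincreasing and lies between $\delta^*(1)$ and $\delta^*(1)/\rho$. Exchanging $v$ and $p-v$ gives $\rho\delta^*(\rho)=\delta^*(1/\rho)$.

*The case $\rho=1$.* For $v<p/2$ we have $v<p-v<1-v$, so $z'(v)>z'(p-v)$. The supremum in $Q$ is therefore at $v=p/2$, and $Q(p)=2z(p/2)$. With $\phi$ the standard normal density, $\int_0^1z(\eta p)\,dp=-\phi(z(\eta))/\eta$. This gives $\delta^*(1)=4\phi(0)=\sqrt{8/\pi}$.

*Upper bound as $\rho\to0$.* Choosing $v=(1-\eta)p$ in (4) gives
$$\delta^*(\rho)\le\frac{\phi(z(\eta))}{\eta}\Big\{1+\frac{\eta}{\rho(1-\eta)}\Big\}.$$
With $\eta=\rho/\log(1/\rho)$, the right side is asymptotic to $\sqrt{2\log(1/\rho)}$.

*Lower bound as $\rho\to0$.* Let $\rho\le1$, and let $b>0$ satisfy $\rho b\le\Phi(-b)$. We claim that, for all $s$ and $y$,
$$\Phi(y+\rho b)-\Phi(y-\rho s)\le\Phi(s).$$

- For $s\le-b$, the left side is nonpositive.
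- For $|s|\le b$, it is at most $2\rho b\phi(0)\le\Phi(-b)\le\Phi(s)$.
- For $s>b$, it is the normal mass of an interval of length at most $2s$, hence at most $2\Phi(s)-1\le\Phi(s)$.

Thus $M_0(y)\ge\Phi(y+\rho b)$ for all $y$, and $\delta^*(\rho)\ge b$. For each $\varepsilon\in(0,1)$, the choice $b=\sqrt{2(1-\varepsilon)\log(1/\rho)}$ is admissible for small $\rho$.

*Paradox (b).* For $\rho=1$ we have $H(y)=\Phi(y/\sqrt2)$ and $M(y)=\min\{1,2\Phi((y-\delta)/2)\}$. On $y<\delta$, the ratio of the density of $M$ to that of $H$ is
$$\sqrt2\,\exp\{(y+\delta)^2/8-\delta^2/4\}.$$
If $\delta^2\le2\log2$, this ratio exceeds one except possibly at one point. Hence $M>H$ everywhere, and (3) fails. ∎

### A.7 Proofs of Theorems 4 and 5

*Theorem 4.* The map $G\mapsto F\odot G$ preserves the pointwise order, so Theorem 1(i) gives the bound by induction.

For attainment, put $G^1=G$ and $G^{i+1}=F^i\odot G^i$. Take the model of Appendix A.2 for each pair $(F^i,G^i)$. Its curve takes values in the next state space, because that space is closed. Its output has distribution $G^{i+1}$. Each model is determined by countably many real variables, so it has a regular conditional distribution given its index. Draw the models in turn, conditioning the index of each to equal the output of the previous one. Every link keeps its interventional family, and the final output has distribution $G^{n+1}$. ∎

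*Theorem 5(i).* The case $\lambda=1$ is setting (B), so let $\lambda<1$. Write $\nu_t$ for the distribution of $S_t$ in the control arm or an earlier arm. Mix two mechanisms:

- With probability $\lambda$, use the model of Theorem 1(ii) for the curve and $S_1$. Draw each other $S_t\sim\nu_t$ independently.
- With probability $1-\lambda$, draw $U$ and the curve from their true distribution, and draw $S_1\sim G$ independently. Draw each other $S_t$ from $\{P(S_t\in\cdot\mid U)-\lambda\nu_t\}/(1-\lambda)$.

Both components have marginals $F$ and $G$. In arm $t$, the first contributes $\lambda\,\nu_t(ds)F_s(dy)$ to the distribution of $(S,Y)$. The second contributes the true distribution minus this measure. So the data are reproduced, and $Y_{T=1}$ has the stated distribution. In Example 2 its mean is $\gamma\tau\{\delta-\lambda\delta^*(\rho)\}$. ∎

*Theorem 5(ii).* Number the levels of $S$ and $Y$ in increasing order, and use the labels $I_j=\{t\in\{0,1\}:S_t<j\}$. The variables are $w_j(I,I',y)\ge0$ for the nine pairs $I\subseteq I'\subseteq\{0,1\}$. Put
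$$\pi_t(j,y)=\sum_{I,I':\,t\in I'\setminus I}w_j(I,I',y),$$
which represents $P(S_t=j,\,Y_j=y)$. Impose (5) and the following constraints:

- $w_1(I,I',y)=0$ unless $I=\emptyset$, and $w_k(I,I',y)=0$ unless $I'=\{0,1\}$.
- $\sum_{I,I'}w_j(I,I',y)=\nabla F_j(y)$.
- $\pi_0(j,y)=P(S=j,Y=y\mid T=0)$ and $\sum_y\pi_1(j,y)=P(S=j\mid T=1)$.

Every compatible mechanism gives a feasible point. Conversely, Lemma 1 turns every feasible point into a compatible mechanism, with $S_t$ the unique $j$ such that $t\in I_{j+1}\setminus I_j$. The effect
$$\mathrm{ACE}_u=\sum_{j,y}u(y)\{\pi_1(j,y)-\pi_0(j,y)\}$$
is linear in $w$, so its extremes over this compact polytope are attained. ∎
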